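# Asymptotic Theory of the Best-Choice Rerandomization when the Covariates Have a Point Mass

Claude

*Autonomous unpublished manuscript*

**Abstract.** The best-choice rerandomization draws $T$ complete randomizations and keeps the one with the smallest Mahalanobis distance. When $T$ grows slowly, the difference in means attains the precision of linear regression adjustment, which is usually taken to be the precision of perfect balance. We ask what further tries do when some units share the same covariate value, as happens with zero-inflated or imputed covariates. We find the exact growth rate of $T$ at which the usual limit fails, and the limits that replace it. With equal group sizes, the variance rises to that of a regression forced through the point mass. It can exceed the variance under complete randomization by an arbitrarily large factor. With unequal group sizes, the estimator first acquires a truncated Gaussian component and then becomes inconsistent, with an explicit bias. These failures occur for fixed populations with a single covariate and an arbitrarily small point mass. They include the design that minimizes the Mahalanobis distance exactly.

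## 1. Introduction

Student (1938) objected to running an experiment with an allocation already known to be unbalanced. Rerandomization, formalized by Morgan and Rubin (2012), meets this objection while keeping the allocation random. In its best-choice form, documented by Bruhn and McKenzie (2009), the experimenter draws $T$ complete randomizations and uses the best balanced one. Taking $T=\infty$ minimizes the imbalance exactly, in the spirit of Bertsimas et al. (2015) and Kasy (2016).

Li et al. (2018) and Wang and Li (2022) developed large-sample theory for rerandomization with an acceptance threshold. Wang and Li (2025) did so for the best-choice design with the Mahalanobis distance. They showed that a slowly diverging $T$ multiplies the variance of the difference in means by $1-R^2$, where $R^2$ measures the linear association between outcomes and covariates. They regard this as the precision to be expected at $T=\infty$. Their theory generally restricts $T$ to polynomial growth, and they leave open whether the restriction is needed.

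In this paper we ask how the best-choice design treats units that it cannot tell apart. Suppose that $m$ of the $n$ units have continuously distributed covariates, and the others share one covariate value. The tied units may be households with no baseline income, or respondents whose missing baseline records received a common imputed value.

The Mahalanobis distance then depends only on the assignments of the $m$ untied units, which we call the *pattern*. Complete randomization favors patterns that can be completed in many ways, and this keeps the treated share of the tied units near its target. But a pattern drawn many times is no more likely to be the best than a pattern drawn once. When $T$ is large enough for patterns to repeat, the design begins to ignore the number of completions.

We work out the consequences. Let $r\le 1/2$ be the treated proportion and $H$ the binary entropy function.

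1. If $r=1/2$, the usual limit holds for all outcome distributions exactly when $T=o(2^m)$. For $T\gg 2^m$ the limit is Gaussian with a larger variance, and the excess does not vanish as the point mass becomes small.
2. If $r<1/2$, the usual limit holds for all outcome distributions exactly when $\{\log T-mH(r)\}/\sqrt n\to-\infty$. In the critical window the limit has a truncated Gaussian component.
3. If $r<1/2$ and $\log T$ exceeds $mH(r)$ by a positive multiple of $n$, the difference in means is in general inconsistent. At $T=\infty$, when the point mass is small, almost all tied units go to the larger group.

The closest earlier results concern worst cases. First, Kallus (2018, Example 1; see also Kallus 2021) constructed, for each $n$, covariates of exponentially varying magnitude and outcomes aligned with the Mahalanobis-optimal assignment, for which the variance does not vanish. Second, Banerjee et al. (2020) showed that exponentially many tries can cause a nonvanishing loss against an adversarial prior. Third, Morgan and Rubin (2012) noted that rerandomization with unequal groups can be biased in finite samples. Here the population is fixed, the outcomes are not chosen in response to the sample, and the thresholds and limits are exact. To our knowledge, the effect of a point mass has not been identified before.

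Our proofs borrow from the study of random number partitioning. Borgs et al. (2001, 2009) proved Poisson limits for near-optimal partitions by analyzing typical tuples of partitions with Fourier methods, and we adapt that strategy. The logistic functions in Section 4.2 correspond to the saddle point equations of Borgs et al. (2004) for partitions of prescribed size.

Section 2 describes the setting. Sections 3 and 4 treat equal and unequal group sizes. Section 5 considers inference, Section 6 evaluates two examples, and Section 7 discusses limitations. The proofs are in the supplementary material.

## 2. Framework and Notation

### 2.1. Potential outcomes, covariates and treatment assignments

Unit $i$ has covariates $X_i\in\mathbb R^K$ and potential outcomes $Y_i(1),Y_i(0)$. Write $W_i=(X_i,Y_i(1),Y_i(0))$.

**Condition 1.** The $W_i$ are independent. The first $m$ have law $P_c$, under which $X$ has a bounded Lebesgue density. The others have law $P_a$, under which $X=x_0$. The dimension $K$ and the two laws are fixed, both laws have finite second moments, and $m/n\to\theta\in(0,1)$.

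This describes independent sampling from $P=\theta P_c+(1-\theta)P_a$, conditional on which units are tied. We write $\mathbb E_c$ and $\mathbb E_a$ for expectations under the two components. The design is translation invariant, so we set $x_0=0$.

Fix a rational $r\in(0,1/2]$ and let $n_1=rn$ be an integer. The case $r>1/2$ follows by exchanging the labels. An assignment is a vector $Z\in\{0,1\}^n$ with $n_1$ ones. Let $\hat\tau$ be the difference in means and $\tau$ the average treatment effect of the $n$ units. With $c_n=\sqrt{nr(1-r)}$ and $U_i=(1-r)Y_i(1)+rY_i(0)$,
$$
G:=c_n(\hat\tau-\tau)=c_n^{-1}\sum_{i=1}^n(Z_i-r)U_i .
$$

### 2.2. Patterns and the best-choice rerandomization

The pattern of $Z$ is $(Z_1,\dots,Z_m)$. For $s\in\{0,1\}^m$ with $|s|$ ones, define
$$
\kappa(s)=\frac{|s|-rm}{c_n},\qquad D(s)=\frac1{c_n}\sum_{i\le m}(s_i-r)X_i .
$$
An assignment with pattern $s$ has Mahalanobis distance $M(s)=D(s)^\top\hat\Sigma^{-1}D(s)$. Here $\hat\Sigma$ is the sample covariance matrix of all $n$ covariate vectors. It converges in probability to the positive definite matrix $\Sigma=\operatorname{Cov}_P(X)$.

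The best-choice rerandomization draws $T$ independent uniform assignments and selects one that minimizes $M$, breaking ties at random. When $T=\infty$, every assignment is a candidate. We let $T$ depend on $(n,m)$, and "$T\to\infty$" includes $T=\infty$. From now on $Z$ is the selected assignment and $S$ is its pattern.

Probabilities refer to both the units and the design. A limit law that fails in this sense cannot hold conditionally on the units, so our negative conclusions also apply to design-based inference.

### 2.3. Two residual variances

Let $\mu=\mathbb E_cX$, $\Sigma_c=\operatorname{Cov}_c(X)$ and $d^2=\mu^\top\Sigma_c^{-1}\mu$. Let $\beta_0+\beta^\top X$ be the least squares projection of $U$ under $P_c$. The amount by which this regression misses the mean of the tied units is
$$
\delta=\beta_0-\mathbb E_aU .
$$
Put $e_i=U_i-\beta_0-\beta^\top X_i$ for $i\le m$ and $e_i=U_i-\mathbb E_aU$ for $i>m$. Denote the respective variances by $\sigma_c^2$ and $\sigma_a^2$, and let $\sigma^2=\theta\sigma_c^2+(1-\theta)\sigma_a^2$. Since $\sum_i(Z_i-r)=0$,
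$$
G=\delta\,\kappa(S)+\beta^\top D(S)+c_n^{-1}\sum_{i=1}^n(Z_i-r)e_i. \tag{1}
$$

Define
$$
v_0=\frac{\theta(1-\theta)}{1+(1-\theta)d^2},\qquad v_\infty=\frac{\theta}{1+d^2}.
$$
By the Sherman–Morrison formula, these are the mean squared residuals under $P$ from regressing $1\{X\ne0\}$ on $X$, with and without an intercept. The residual $e$ is orthogonal to $1$, $X$ and $1\{X\neq0\}$. Hence
$$
\sigma^2+\delta^2v_0=(1-R^2)\operatorname{Var}_P(U),\qquad
\sigma^2+\delta^2v_\infty=\min_{\eta}\mathbb E_P(U-\mathbb E_aU-\eta^\top X)^2, \tag{2}
$$
where $R^2$ is the squared multiple correlation of $U$ with $X$. Thus $\mathcal N(0,\sigma^2+\delta^2v_0)$ is the ideal limit of Wang and Li (2025). The second variance belongs to a regression forced through the point $(x_0,\mathbb E_aU)$.

## 3. Asymptotic theory with equal group sizes

All our distributional limits have the form
$$
(\kappa(S),\,G)\ \xrightarrow{d}\ (\xi,\ \delta\xi+\sigma\varepsilon_0), \tag{3}
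$$
where $\varepsilon_0\sim\mathcal N(0,1)$ is independent of $\xi$. The number of tries affects only the law of $\xi$.

**Theorem 1.** Assume Condition 1, $r=1/2$, $T\to\infty$ and $T/2^{m-1}\to t\in[0,\infty]$. Then (3) holds, with $\xi$ as follows.

(i) If $t=0$, then $\xi\sim\mathcal N(0,v_0)$.

(ii) If $0<t<\infty$, then $\xi$ has density proportional to
$$
e^{-x^2/(2v_\infty)}\{1-e^{-tg(x)}\},\qquad g(x)=(1-\theta)^{-1/2}e^{-x^2/\{2(1-\theta)\}} .
$$

(iii) If $t=\infty$, then $\xi\sim\mathcal N(0,v_\infty)$.

Theorem 1 has two main implications. First, $1/v_0=1/v_\infty+1/(1-\theta)$. So for every $t>0$, the likelihood ratio of $\xi$ to $\mathcal N(0,v_0)$ is strictly increasing in $|x|$. The additional tries therefore increase the limiting variance whenever $\delta\ne0$.

Second, as $\theta\uparrow1$ we have $v_0\to0$ but $v_\infty\to1/(1+d^2)$. A small point mass thus has an effect of constant size. For the outcome $Y(1)=Y(0)=1\{X\ne x_0\}$, the limiting variance at $T=\infty$ is $1/\{(1-\theta)(1+d^2)\}$ times that under complete randomization.

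**Remark 1.** The mechanism is visible in finite samples. Take $K=1$, $r=1/2$, $m\le n/2$ and $T=\infty$, and let $X$ be symmetric about $0$ under $P_c$. Every pattern is feasible, and changing the sign of $X_i$ flips the $i$th coordinate of the two optimal patterns. Hence $S$ consists of $m$ independent fair coins. The variance of $|S|$ is $m/4$, compared with $(m/4)(n-m)/(n-1)$ under complete randomization.

## 4. Asymptotic theory with unequal group sizes

Let $H(q)=-q\log q-(1-q)\log(1-q)$. For $r<1/2$ we have $H'(r)=\log\{(1-r)/r\}>0$.

### 4.1. The critical number of tries

**Theorem 2.** Assume Condition 1, $r<1/2$, $T\to\infty$ and
$$
t_n:=\frac{\log T-mH(r)}{c_nH'(r)}\to t\in[-\infty,\infty].
$$

(i) If $t<\infty$, then (3) holds, where $\xi$ has the law $\mathcal N(0,v_0)$ conditioned on $(t,\infty)$.

(ii) If $t=\infty$, then $\kappa(S)\to\infty$ in probability.

Together, Theorems 1 and 2 give the exact range of the ideal limit.

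**Corollary 1.** Fix a covariate distribution satisfying Condition 1, and let $T\to\infty$. Then $G$ converges in law to $\mathcal N(0,(1-R^2)\operatorname{Var}_P(U))$ for all square-integrable outcome distributions if and only if
$$
T=o(2^m)\quad\text{when } r=1/2,\qquad\qquad
\frac{\log T-mH(r)}{\sqrt n}\to-\infty\quad\text{when } r<1/2 .
$$

### 4.2. Inconsistency beyond the critical number

For $\lambda\in\mathbb R$, the function $\eta\mapsto\mathbb E_c\{\log(1+e^{\lambda+\eta^\top X})-r\eta^\top X\}$ is strictly convex and coercive. Let $\eta_\lambda$ be its minimizer, and set
$$
\pi_\lambda(x)=\frac{e^{\lambda+\eta_\lambda^\top x}}{1+e^{\lambda+\eta_\lambda^\top x}},\qquad
a(\lambda)=\mathbb E_c\pi_\lambda(X),\qquad
q(\lambda)=\frac{r-\theta a(\lambda)}{1-\theta}.
$$
The first-order condition is
$$
\mathbb E_c[\{\pi_\lambda(X)-r\}X]=0. \tag{4}
$$
When $q(\lambda)\in[0,1]$, treating untied units with probability $\pi_\lambda(X)$ and tied units with probability $q(\lambda)$ therefore gives the right group sizes and balances the covariate means.

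By the implicit function theorem, $a'(\lambda)$ is a Schur complement of the positive definite matrix $\mathbb E_c\{\pi_\lambda(1-\pi_\lambda)(1,X^\top)^\top(1,X^\top)\}$. Hence $q$ is continuous and strictly decreasing. At $\lambda=-H'(r)$ we have $\pi_\lambda\equiv r$ and $q(\lambda)=r$.

For $b\in[\theta H(r),\infty]$, let $\lambda_b$ be the largest $\lambda\in[-H'(r),0]$ such that
$$
q(\lambda)\ge0\quad\text{and}\quad(1-\theta)H(q(\lambda))\ge H(r)-b. \tag{5}
$$

**Theorem 3.** Assume Condition 1, $r<1/2$ and $n^{-1}\log T\to b\in[\theta H(r),\infty]$. Write $\pi=\pi_{\lambda_b}$ and $q_b=q(\lambda_b)$. For every $P_c$-integrable function $f$,
$$
\frac1m\sum_{i\le m}Z_if(W_i)\xrightarrow{p}\mathbb E_c\{\pi(X)f(W)\},\qquad
\frac1{n-m}\sum_{i>m}Z_i\xrightarrow{p}q_b .
$$
Moreover,
$$
\hat\tau-\tau\ \xrightarrow{p}\ \frac{\theta}{r(1-r)}\,\mathbb E_c\big[\{\pi(X)-r\}(U-\mathbb E_aU)\big]. \tag{6}
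$$

We note three consequences. First, $q_b<r$ exactly when $b>\theta H(r)$. For the outcome $1\{X\ne x_0\}$, the limit (6) equals $(1-\theta)(r-q_b)/\{r(1-r)\}$. So $\theta H(r)$ is the sharp exponential rate for consistency.

Second, the failure does not require a deterministic design. Given the units, each assignment has probability at most $T/\binom n{n_1}$. This is exponentially small throughout the range $\theta H(r)<b<H(r)$.

Third, at $T=\infty$ we have $q_\infty=\max\{0,q(0)\}$. This is zero whenever $\theta\ge r/a(0)$, and $r/a(0)<1$. Thus, for every $P_c$ and every sufficiently small point mass, exact minimization treats a vanishing fraction of the tied units.

## 5. Statistical inference and regression adjustment

The confidence interval of Wang and Li (2025, Section 5) is centered at $\hat\tau$. Its half-width is the $1-\alpha/2$ quantile of $\hat V^{1/2}\{(1-\hat R^2)^{1/2}\varepsilon_0+\hat R L_{K,T}\}$. Here $\hat V$ and $\hat R^2$ are plug-in estimators, based on within-group sample moments, of the variance under complete randomization and of $R^2$. Their constrained Gaussian variable $L_{K,T}$ tends to zero in probability as $T\to\infty$ (their Theorem 3), and we set $L_{K,\infty}=0$.

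**Corollary 2.** In the setting of Theorem 1(iii), suppose that the treatment effect is constant and $\delta\ne0$. Then the coverage probability of this interval converges to
$$
\mathbb P\left(|\varepsilon_0|\le z_{1-\alpha/2}\sqrt{\frac{\sigma^2+\delta^2v_0}{\sigma^2+\delta^2v_\infty}}\right)<1-\alpha ,
$$
where $z_{1-\alpha/2}$ is the standard Gaussian quantile.

In the setting of Theorem 3, if (6) is nonzero, any shrinking interval centered at $\hat\tau$ has coverage tending to zero.

Linear adjustment for $X$ repairs neither failure. It changes $G$ by $O_p(\|D(S)\|)=o_p(1)$, because the covariates are already balanced.

**Remark 2.** The remedy is to stratify on being tied. If $rm$ is an integer and the candidates are drawn uniformly subject to $|s|=rm$, then Proposition A1 applies with $\nu$ concentrated at zero. The term $\delta\xi$ then disappears from (3), however fast $T$ diverges.

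## 6. Numerical illustration

The numbers in this section are evaluations of the limits above.

### 6.1. A zero-inflated covariate

Let $X$ be zero with probability $1-\theta$ and exponential otherwise, so that $d=1$. Take equal groups and $Y(1)=Y(0)=1\{X>0\}$. The table gives the limiting variance of $G$ under three designs, and the limiting coverage of the nominal 95% interval at $T=\infty$.

| Share of zeros | Complete randomization | $1\ll T\ll2^m$ | $T=\infty$ | Coverage |
|---|---|---|---|---|
| 50% | 0.250 | 0.167 | 0.250 | 0.89 |
| 10% | 0.090 | 0.082 | 0.450 | 0.60 |
| 1% | 0.0099 | 0.0098 | 0.495 | 0.22 |

### 6.2. Imputation at the population mean

Suppose that 10% of the units lack baseline data and are given the value $x_0=\mathbb E_cX$. Then $\eta_\lambda=0$ and $\delta=\mathbb E_cU-\mathbb E_aU$. Let $r=1/3$. As $b$ increases from $0.573$ to $0.637$, the treated share of the imputed units falls from $1/3$ to $0$. At $T=\infty$, the error $\hat\tau-\tau$ converges to $0.15\,\delta$.

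## 7. Discussion

When the covariates have a point mass, the limits $T\to\infty$ and $n\to\infty$ do not commute. A slowly diverging search attains the precision of regression adjustment. An exhaustive search can be less precise than no search, and it can be inconsistent.

The critical $T$ is exponential in $m$. Our results therefore concern exact optimization and very extensive searches, and give no reason to avoid $T=1000$ in a large experiment. They also treat the untied covariates as exact real numbers. Rounding creates further ties, which we have not analyzed. Several point masses, zero inflation in only some coordinates, and a growing number of covariates remain open.

# Supplementary Material

Condition 1 is assumed throughout. The constants $c,C>0$ do not depend on $n$ and may change from line to line. A sequence is *negligible* if it is $O(n^{-k})$ for every $k$. "With high probability" means with probability tending to one.

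## A1. Technical preliminaries

### A1.1. Reduction to distinct patterns

Call $s$ and $s'$ *equivalent* if $s'=s$, or if $r=1/2$ and $s'=\mathbf 1-s$. Equivalent patterns have the same value of $M$. One complete randomization has pattern $s$ with probability
$$
w(s)=\binom{n-m}{n_1-|s|}\Big/\binom n{n_1}.
$$
Let $q_s=(n_1-|s|)/(n-m)$ be the corresponding treated share of the tied units. Then $w(s)>0$ exactly when $q_s\in[0,1]$. Uniformly over such $s$, Stirling's formula gives
$$
\log w(s)=(n-m)H(q_s)-nH(r)+O(\log n). \tag{A1}
$$

Give each candidate an independent uniform label to break ties. For finite $T$, replace the number of candidates by an independent Poisson variable $T^*$ with mean $T$. By exchangeability, the best of the first $T$ candidates differs from the best of the first $T^*$ with probability at most $\mathbb E|T^*-T|/T\le T^{-1/2}$. Since $T\to\infty$, this replacement affects none of our conclusions.

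Different equivalence classes are now drawn independently. In each class that is drawn, keep the candidate with the best label. Let $\mathcal C$ be the set of patterns of the kept candidates. Then:

- $\mathcal C$ is independent of the units, and $S$ minimizes $M$ over $\mathcal C$;
- distinct members of $\mathcal C$ are inequivalent;
- $\mathbb P(s^1,\dots,s^\ell\in\mathcal C)=\prod_jp(s^j)$ for pairwise inequivalent patterns, where

$$
p(s)=\begin{cases}1-e^{-Tw(s)},&r<1/2,\\ \tfrac12\{1-e^{-2Tw(s)}\},&r=1/2.\end{cases}
$$

These statements also hold for $T=\infty$, with the convention $\infty\cdot0=0$.

### A1.2. Generic tuples of patterns

Let $I\subseteq\{1,\dots,m\}$ satisfy $|I|/n\to\vartheta>0$. For $s\in\{0,1\}^I$, define
$$
\big(\kappa_I(s),D_I(s),\bar e_I(s)\big)=c_n^{-1}\sum_{i\in I}(s_i-r)(1,X_i,e_i).
$$
We omit the subscript when $I=\{1,\dots,m\}$. Let $\phi_\vartheta$ be the density of $\mathcal N(0,\vartheta\Sigma_c)$.

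Call $(s^1,\dots,s^\ell)$ *generic* if, for all $j\le\ell$ and $z\in\{0,1\}^j$,
$$
\Big|\#\{i\in I:(s^1_i,\dots,s^j_i)=z\}-|I|\,r^{|z|}(1-r)^{j-|z|}\Big|\le n^{3/4}.
$$
The empty tuple is generic, as is every initial segment of a generic tuple. For large $n$, every $z\in\{0,1\}^\ell$ occurs at least $cn$ times in a generic tuple. In particular, its members are pairwise inequivalent.

**Lemma A1.** Fix $\ell\ge1$ and let $n$ be large.

(i) Let $s^1,\dots,s^\ell$ be independent random patterns, each uniform given its size, with $\mathbb P\{|\kappa_I(s^j)|>n^{1/8}\}$ negligible. Then the tuple is generic except with negligible probability.

(ii) If $(s^1,\dots,s^{\ell-1})$ is generic and $s^\ell$ is equivalent to none of its members, then $(D_I(s^j))_{j\le\ell}$ has a density bounded by $Cn^{K\ell/2}$.

(iii) Fix $y\in\mathbb R$. For a generic tuple, the complex measure $A\mapsto\mathbb E[e^{\mathrm iy\bar e_I(s^1)};\,(D_I(s^j))_{j\le\ell}\in A]$ has density
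$$
e^{-y^2\vartheta\sigma_c^2/2}\prod_{j=1}^\ell\phi_\vartheta\{x_j-\kappa_I(s^j)\mu\}+o(1),
$$
uniformly in $(x_1,\dots,x_\ell)$ and in the tuple.

*Proof.* (i) Reveal the patterns in order, and apply the inequality of Hoeffding (1963) for sampling without replacement. Except with negligible probability, in each cell determined by $s^1,\dots,s^{j-1}$, the number of ones of $s^j$ is within $2n^{2/3}$ of $r$ times the cell size. The accumulated error is at most $2\ell n^{2/3}<n^{3/4}$.

(ii) The vectors $s^j-r\mathbf 1$ with $j<\ell$ are linearly independent, because every $z\in\{0,1\}^{\ell-1}$ occurs. Suppose that $s^\ell-r\mathbf1=\sum_{j<\ell}a_j(s^j-r\mathbf 1)$. Then $z\mapsto r+\sum_ja_j(z_j-r)$ maps $\{0,1\}^{\ell-1}$ into $\{0,1\}$.

Two nonzero coefficients would produce at least three values, and no nonzero coefficient would produce the value $r$. So the function is $z_j$ or $1-z_j$ for some $j$. It takes the value $r$ at $z=r\mathbf1$, so the second case requires $r=1/2$. In both cases $s^\ell$ is equivalent to $s^j$, a contradiction.

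The matrix $(s_i^j-r)$ therefore has a nonsingular $\ell\times\ell$ submatrix. Its determinant is bounded away from zero, since there are finitely many possible submatrices. Condition on the covariates of all other units and use the bound on the density of $X$.

(iii) Let $\psi$ be the characteristic function of $(X-\mu,e)$ under $P_c$. After translation by $(\kappa_I(s^j)\mu)_j$, the measure has Fourier transform
$$
\Psi_n(\omega_1,\dots,\omega_\ell)=\prod_{i\in I}\psi\Big(c_n^{-1}\sum_j(s^j_i-r)\omega_j,\ c_n^{-1}(s_i^1-r)y\Big).
$$
Take any sequence of generic tuples. Then $c_n^{-2}\sum_i(s^j_i-r)(s^k_i-r)\to\vartheta1\{j=k\}$. Since $e$ is centered and uncorrelated with $X$, the central limit theorem gives the pointwise limit
$$
\Psi_n\to\exp\Big\{-\frac\vartheta2\Big(\sum_j\omega_j^\top\Sigma_c\omega_j+y^2\sigma_c^2\Big)\Big\}.
$$
By Fourier inversion, it suffices to prove convergence in $L^1$.

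Choose $z^1,\dots,z^\ell\in\{0,1\}^\ell$ such that the vectors $z^k-r\mathbf1$ are linearly independent. Change variables to $\tilde\omega_k=\sum_j(z^k_j-r)\omega_j$. Then
$$
|\Psi_n|\le\prod_{k=1}^\ell|\psi(\tilde\omega_k/c_n,\,y_k/c_n)|^{cn},\qquad y_k=(z^k_1-r)y .
$$
Symmetrization and the inequality $1-\cos u\le2\{1-\cos(u+u')\}+2(1-\cos u')$ give
$$
1-|\psi(\omega,y')|^2\ge\tfrac12\{1-|\psi(\omega,0)|^2\}-Cy'^2\ge c\min(\|\omega\|^2,1)-Cy'^2 .
$$
The last step uses that $X$ has a density. Also $\int|\psi(\omega,y')|^2d\omega\le C$ for all $y'$, by Plancherel's theorem and the boundedness of that density.

Hence the $k$th factor is at most $Ce^{-c\|\tilde\omega_k\|^2}$ on $\{\|\tilde\omega_k\|\le c_n\}$, and its integral over the complement is at most $Cc_n^Ke^{-cn}\to0$. Dominated convergence completes the proof. ∎

## A2. Proof for the law of the selected pattern

Let $N=\sum_sp(s)$, and let $\nu_n$ be the law of $\kappa(s)$ when $s$ is drawn with probability $p(s)/N$. The next result uses the three listed properties of $\mathcal C$, and of the function $p$ only that it depends on $s$ through $|s|$.

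**Proposition A1.** Suppose that $N\to\infty$, that $\nu_n$ converges weakly to a probability measure $\nu$, and that $\nu_n\{|x|>n^{1/8}\}$ is negligible. Then $\|D(S)\|^K=O_p(1/N)$, and (3) holds with the law of $\xi$ proportional to $e^{-d^2x^2/(2\theta)}\nu(dx)$.

*Proof.* Put $\bar\phi=\int\phi_\theta(x\mu)\,\nu(dx)>0$. The asserted law of $\xi$ is $\phi_\theta(x\mu)\nu(dx)/\bar\phi$. Define
$$
\Lambda(s)=N\bar\phi\cdot\operatorname{vol}\{x\in\mathbb R^K:x^\top\Sigma^{-1}x\le D(s)^\top\Sigma^{-1}D(s)\}.
$$
Let $\prec$ order the patterns by $\Lambda$, with ties broken lexicographically. Let $S'$ be the first member of $\mathcal C$, and set $\Lambda(S')=\infty$ if $\mathcal C$ is empty. Fix $L>0$ and real $y_1,y_2$, and put
$$
F(s)=e^{\mathrm iy_1\kappa(s)+\mathrm iy_2\bar e(s)},\qquad \chi=e^{-y_2^2\theta\sigma_c^2/2}\,\mathbb Ee^{\mathrm iy_1\xi}.
$$

First, we count chains. Let $A_\ell$ be the expectation of $\sum F(s^1)$, where the sum is over generic tuples $(s^1,\dots,s^\ell)$ in $\mathcal C$ with $s^\ell\prec\dots\prec s^1$ and $\Lambda(s^1)\le L$. These inequalities confine $(D(s^j))_j$ to a region of volume $\{L/(N\bar\phi)\}^\ell/\ell!$, which shrinks to the origin. Lemma A1(i) and (iii), together with $\nu_n\to\nu$, give
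$$
A_\ell\to\chi L^\ell/\ell!. \tag{A2}
$$

Next consider tuples of $\ell$ distinct members of $\mathcal C$, all with $\Lambda\le L$, such that the first $\ell-1$ form a generic tuple but the whole tuple is not generic. Let $B_\ell$ be their expected number. By Lemma A1(i), the sum of $\prod_jp(s^j)$ over nongeneric tuples is $N^\ell$ times a negligible sequence. By Lemma A1(ii), each tuple under consideration meets the constraints on $\Lambda$ with probability at most $Cn^{K\ell/2}N^{-\ell}$. Hence $B_\ell\to0$.

Second, we identify the minimum. For $s\in\mathcal C$,
$$
1\{s=S'\}=1-\sum_{s'\in\mathcal C,\ s'\prec s}1\{s'=S'\}.
$$
Define $A_\ell^*$ like $A_\ell$, with the additional factor $1\{s^\ell=S'\}$. The identity gives $|A^*_\ell-A_\ell+A^*_{\ell+1}|\le B_{\ell+1}$. We also have $|\mathbb E[F(S');\Lambda(S')\le L]-A_1^*|\le B_1$. Finally, (A2) with $y_1=y_2=0$ gives $\limsup_n|A_\ell^*|\le L^\ell/\ell!$.

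Iterate the recursion, let $n\to\infty$, and then let the number of iterations grow. This yields
$$
\mathbb E[F(S');\Lambda(S')\le L]\to\chi\sum_{\ell\ge1}(-1)^{\ell-1}\frac{L^\ell}{\ell!}=\chi(1-e^{-L}).
$$
Taking $y_1=y_2=0$ shows that $\Lambda(S')=O_p(1)$. Letting $L\to\infty$ then shows that $(\kappa(S'),\bar e(S'))$ converges in law to $\xi$ and an independent $\mathcal N(0,\theta\sigma_c^2)$ variable.

Third, we show that $S=S'$ with high probability. Fix $\rho>0$. Since $\hat\Sigma\to\Sigma$, we have $\Lambda(S)\le(1+\rho)\Lambda(S')$ with high probability. The calculation for (A2) shows that the expected number of generic pairs in $\mathcal C$ with
$$
\Lambda(s)\le\Lambda(s')\le(1+\rho)\Lambda(s)\le L
$$
is at most $\rho L^2+o(1)$. A nongeneric pair of distinct members with this property exists with probability at most $B_1+B_2$. Letting $\rho\to0$ and then $L\to\infty$ proves the claim. In particular, $\|D(S)\|^K=O_p(1/N)$, so $\beta^\top D(S)=o_p(1)$.

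Fourth, the residuals $(e_i)_{i>m}$ are centered, identically distributed, and independent of each other and of $(Z,W_1,\dots,W_m)$. Tightness of $\kappa(S)$ implies that the treated share of the tied units tends to $r$ in probability. Conditionally on $(Z,W_1,\dots,W_m)$, the sum $c_n^{-1}\sum_{i>m}(Z_i-r)e_i$ is therefore asymptotically $\mathcal N(0,(1-\theta)\sigma_a^2)$. Now (3) follows from (1). ∎

## A3. Proof for the limiting distributions

**Proof of Theorem 1.** Write $t_n=T/2^{m-1}$, so that $2Tw(s)=t_n2^mw(s)$. The local de Moivre–Laplace theorem gives $2^mw(s)=g(\kappa(s))+o(1)$, uniformly in $s$.

Hence $p(s)/\min(t_n,1)$ is bounded. Uniformly for bounded $\kappa(s)$, it converges to a positive multiple of $g$, $1-e^{-tg}$ or $1$, evaluated at $\kappa(s)$, in cases (i), (ii) and (iii) respectively.

For uniform $s$, the variable $\kappa(s)$ converges to $\mathcal N(0,\theta)$ and has uniformly sub-Gaussian tails. It follows that $N\asymp\min(T,2^m)\to\infty$ and that the tail condition of Proposition A1 holds. The limit $\nu$ has density proportional to $e^{-x^2/(2\theta)}$ times the relevant one of the three functions. The theorem follows from Proposition A1, since $(1+d^2)/\theta=1/v_\infty$ and $1/v_\infty+1/(1-\theta)=1/v_0$. ∎

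**Proof of Theorem 2.** (i) Here $T$ is eventually finite. Write $p(s)=Tw(s)\,h(Tw(s))$, where $h(x)=(1-e^{-x})/x\le1$. Under the law $w$, the size $|s|$ is hypergeometric. So $\kappa(s)$ converges to $\mathcal N(0,\theta(1-\theta))$ and has uniformly sub-Gaussian tails.

Since $q_s=r-c_n\kappa(s)/(n-m)$, (A1) gives
$$
\log\{Tw(s)\}=c_nH'(r)\{t_n-\kappa(s)\}+O(\log n),
$$
uniformly for bounded $\kappa(s)$. Thus $h(Tw(s))\to1\{\kappa(s)>t\}$, uniformly for $\kappa(s)$ in compact sets that exclude $t$. Hence $N\asymp T$, the tail condition holds, and $\nu$ is $\mathcal N(0,\theta(1-\theta))$ conditioned on $(t,\infty)$. Apply Proposition A1, using $1/\{\theta(1-\theta)\}+d^2/\theta=1/v_0$.

(ii) Fix $L>0$ and let $T'=\lceil\exp\{mH(r)+(L+1)c_nH'(r)\}\rceil$. For large $n$ we have $T\ge T'$. The minimum distance with $T$ tries is then stochastically at most that with $T'$ tries. Proposition A1, applied to $T'$ as in part (i), gives $\|D(S)\|^K\le n/T'$ with high probability.

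Under independent Bernoulli$(r)$ sampling, a pattern $s$ has probability $\exp\{-mH(r)-\kappa(s)c_nH'(r)\}$. So at most $\exp\{mH(r)+Lc_nH'(r)\}$ patterns have $\kappa(s)\le L$. By Lemma A1(ii) with $\ell=1$, the probability that any of them has $\|D(s)\|^K\le n/T'$ is at most $Cn^{1+K/2}e^{-c_nH'(r)}\to0$. Hence $\mathbb P\{\kappa(S)\le L\}\to0$. ∎

**Proof of Corollary 1.** Sufficiency follows from Theorems 1(i) and 2(i) and from (2). If the condition fails, pass to a subsequence with limit $t>0$ in Theorem 1, or $t>-\infty$ in Theorem 2. For the outcome $1\{X\neq0\}$ we have $G=\kappa(S)$, which does not converge to $\mathcal N(0,v_0)$ along that subsequence. ∎

**Proof of Corollary 2.** Apply Theorem 1 with both potential outcomes replaced by a bounded function $f(W)$. This gives $n^{-1}\sum_i(Z_i-r)f(W_i)\to0$ in probability. Truncation extends this to integrable $f$. So the first and second sample moments in each group converge to their values under $P$.

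With a constant effect, it follows that $c_n^2\hat V\to\operatorname{Var}_P(U)$ and $\hat R^2\to R^2$. By (2), $c_n$ times the half-width converges in probability to $z_{1-\alpha/2}(\sigma^2+\delta^2v_0)^{1/2}$. Theorem 1(iii) and Slutsky's theorem give the limit. It is below $1-\alpha$ because $v_0<v_\infty$. ∎

## A4. Proof for the inconsistency

Assume the conditions of Theorem 3. Abbreviate $\lambda=\lambda_b$, $\eta=\eta_{\lambda_b}$ and $a=a(\lambda_b)$. By (4),
$$
\Phi:=\theta\,\mathbb E_cH(\pi(X))=\theta\big\{\mathbb E_c\log(1+e^{\lambda+\eta^\top X})-\lambda a-r\eta^\top\mu\big\}>0. \tag{A3}
$$
The proof rests on two lemmas. The first shows that the design achieves $\|D(S)\|^K\le e^{-n\Phi+o_p(n)}$. The second is used to show that patterns which depart from $\pi$ cannot do as well.

**Lemma A2.** Fix $\gamma\in(0,\Phi)$ and let $\epsilon=e^{-n(\Phi-\gamma)/K}$. With high probability, some $s\in\mathcal C$ has $\|D(s)\|\le\epsilon$.

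*Proof.* Fix $0<\zeta<\gamma/\Phi$. Split $\{1,\dots,m\}$ into sets $I$ and $B$, where $|I|=\zeta m+O(1)$ and $r|I|$ is an integer. In this proof we write a pattern as $(u,s)\in\{0,1\}^B\times\{0,1\}^I$.

First, we construct many nearly balanced $u$. Given the covariates in $B$, let $Q$ be the law of independent Bernoulli$(\pi(X_i))$ variables, $i\in B$. Apply the law of large numbers jointly to these covariates and $u\sim Q$. There is a deterministic $k_n=o(n)$ such that, with high probability,
$$
|\log Q(u)+n(1-\zeta)\Phi|\le k_n,\qquad\big||u|-n(1-\zeta)\theta a\big|\le k_n. \tag{A4}
$$
By (4), the summands of $D_B(u)$ are centered, so $\mathbb E\|D_B(u)\|^2\le C$.

Fix $L>0$. Let $\mathcal U$ be the set of $u$ satisfying (A4) and $\|D_B(u)\|\le L$. By Markov's inequality, $Q(\mathcal U)\ge1/2$ with probability at least $1-C/L^2-o(1)$. In that case
$$
|\mathcal U|\ge\tfrac12e^{n(1-\zeta)\Phi-k_n}. \tag{A5}
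$$

Second, we bound the number $J$ of ordered pairs $u\ne u'$ in $\mathcal U$ with $\|D_B(u)-D_B(u')\|\le2\epsilon$. For $i\in B$, let $\mathcal U_i$ be the set of $u$ for which the product $Q(u)$, with its $i$th factor removed, is at least $e^{-n(1-\zeta)\Phi-k_n}$. This set contains $\mathcal U$, does not depend on $X_i$, and has at most $2e^{n(1-\zeta)\Phi+k_n}$ members.

If $u_i\ne u_i'$, then given the other covariates, the two values of $D_B$ are within $2\epsilon$ with probability at most $C(c_n\epsilon)^K$. Summing over $i$ and over pairs in $\mathcal U_i$ gives $\mathbb EJ\le e^{2n(1-\zeta)\Phi+o(n)}\epsilon^K$. So with probability at least $1-C/L^2-o(1)$, both (A5) and
$$
J\le e^{o(n)}|\mathcal U|^2\epsilon^K \tag{A6}
$$
hold. Condition on covariates in $B$ for which they do.

Third, we apply the second moment method on $I$. Let $\mathcal V=\{s\in\{0,1\}^I:|s|=r|I|\}$, so that $|\mathcal V|\ge e^{cn}$. Uniformly over $\mathcal U\times\mathcal V$, the treated share of the tied units tends to $(1-\zeta)q_b+\zeta r$. This number is positive and lies in $[q_b,r]$. By (A1) and (5), every such pattern has $p(u,s)\ge p_0$, for a deterministic $p_0=e^{-o(n)}$.

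Thin $\mathcal C$ so that these patterns are retained independently with probability exactly $p_0$. Let $N_*$ count the retained patterns with $\|D_B(u)+D_I(s)\|\le\epsilon$. The density $\phi_{\zeta\theta}$ is bounded above and away from zero on the ball of radius $L+1$. So Lemma A1(iii), with $y=0$, gives
$$
\mathbb EN_*\asymp p_0|\mathcal U||\mathcal V|\epsilon^K\ge e^{n(\gamma-\zeta\Phi)-o(n)}\to\infty .
$$
The pairs of distinct patterns $(u,s),(u',s')$ in $\mathbb E\{N_*(N_*-1)\}$ are of three kinds.

- Pairs with $(s,s')$ generic contribute at most $(1+o(1))(\mathbb EN_*)^2$, by Lemma A1(iii).
- Pairs with $s\ne s'$ and $(s,s')$ not generic contribute $o\{(\mathbb EN_*)^2\}$, by Lemma A1(i) and (ii).
- Pairs with $s=s'$ contribute at most $Cp_0^2J|\mathcal V|\epsilon^K$. By (A6), this is at most $e^{o(n)}(\mathbb EN_*)^2/|\mathcal V|=o\{(\mathbb EN_*)^2\}$.

Chebyshev's inequality shows that $N_*>0$ with conditional probability tending to one. Letting $L\to\infty$ proves the lemma. ∎

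**Lemma A3.** Uniformly over all patterns, $p(s)\le\exp\{\lambda(|s|-n\theta a)+o(n)\}$.

*Proof.* We may assume $q_s\in[0,1]$. The exponent equals $-\lambda n(1-\theta)(q_s-q_b)+o(n)$. Since $\lambda\le0$ and $p(s)\le1$, the claim holds if $\lambda=0$ or $q_s\ge q_b$.

Otherwise $\lambda<0$ and $q_b>q_s\ge0$. The maximality of $\lambda_b$ then forces $(1-\theta)H(q_b)=H(r)-b$. By (A1),
$$
p(s)\le Tw(s)=\exp\big[n(1-\theta)\{H(q_s)-H(q_b)\}+o(n)\big].
$$
By concavity, and because $H'(q_b)\ge H'(r)\ge-\lambda$ and $q_s<q_b$,
$$
H(q_s)-H(q_b)\le H'(q_b)(q_s-q_b)\le-\lambda(q_s-q_b).
$$
This proves the lemma. ∎

**Proof of Theorem 3.** First suppose that $|f|\le1$, and fix $\rho>0$. Let $\mathcal B$ be the set of patterns with
$$
\Big\|\sum_{i=2}^m(s_i-r)X_i\Big\|\le\sqrt n,\qquad
\Big|\sum_{i=2}^m\{s_i-\pi(X_i)\}f(W_i)\Big|>\rho n. \tag{A7}
$$
This set does not depend on $W_1$. Put $Q_1(s)=\prod_{i=2}^m\pi(X_i)^{s_i}\{1-\pi(X_i)\}^{1-s_i}$. The first inequality in (A7), the law of large numbers and (A3) give, uniformly on $\mathcal B$,
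$$
\log Q_1(s)=\sum_{i=2}^m\big\{s_i(\lambda+\eta^\top X_i)-\log(1+e^{\lambda+\eta^\top X_i})\big\}
=\lambda(|s|-n\theta a)-n\Phi+o_p(n).
$$
By Lemma A3, $p(s)\le Q_1(s)e^{n\Phi+o_p(n)}$ on $\mathcal B$. The second inequality in (A7) and Hoeffding's inequality give $\sum_{s\in\mathcal B}Q_1(s)\le4e^{-2\rho^2n}$. Therefore
$$
\sum_{s\in\mathcal B}p(s)\le e^{n(\Phi-2\rho^2)+o_p(n)}.
$$

Take $\gamma=\min(\rho^2,\Phi/2)$ in Lemma A2. Since $S$ minimizes $M$ over $\mathcal C$ and $\hat\Sigma\to\Sigma$, there is a constant $C_0$ such that $\|D(S)\|\le C_0\epsilon$ with high probability. In particular, $S$ satisfies the first inequality in (A7) with high probability.

Now condition on $W_2,\dots,W_m$ and use the bounded density of $X_1$. The conditional probability that some $s\in\mathcal B\cap\mathcal C$ has $\|D(s)\|\le C_0\epsilon$ is at most
$$
C(c_n\epsilon)^K\sum_{s\in\mathcal B}p(s)\le e^{-n\rho^2+o_p(n)}.
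$$
So with high probability $S\notin\mathcal B$, and $S$ violates the second inequality in (A7). Since $\rho$ is arbitrary, the law of large numbers gives the first assertion of the theorem for bounded $f$. Truncation extends it to integrable $f$.

Taking $f=1$ and using $\sum_iZ_i=rn$ gives the second assertion. Finally, $Z$ is independent of $(U_i)_{i>m}$, so $n^{-1}\sum_{i>m}(Z_i-r)(U_i-\mathbb E_aU)\to0$ in probability by Chebyshev's inequality. Since
$$
\hat\tau-\tau=\frac1{nr(1-r)}\sum_{i=1}^n(Z_i-r)(U_i-\mathbb E_aU),
$$
the limit (6) follows from the first assertion with $f=U-\mathbb E_aU$. ∎
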